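\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\age}{\overline{\Delta}}

\begin{document}
\title{Age of Information With Rate-Controlled Priority Streams:\\ Which Streams Should Have a Buffer?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ Poisson streams that share a unit-rate exponential server under fixed preemptive priorities. Each stream may be given a one-packet buffer, and each has its own adjustable arrival rate. We minimize the sum of the average Ages of Information (AoI) over the rates and over all $2^N$ buffer placements. When the rates are unrestricted, we prove that using no buffer is optimal for every $N$. The infimum is within $1/16$ of $N^2+(N-1)/2$, and it is strictly larger for every placement that buffers a stream other than the first or the last. When the total arrival rate is limited to $N^\gamma$, we determine the order of the smallest excess over $N^2$ for every fixed $\gamma\ge0$, and we find a phase transition at $\gamma=1/2$. The excess has order $N^{3/2-\gamma}$ for $\gamma<1/2$. It is asymptotic to $N\ln^2N/(16\ln\ln N)$ for $\gamma=1/2$, and to $\frac{\gamma(1-\gamma)}{2\gamma-1}N\ln N$ for $1/2<\gamma<1$. For $0<\gamma<1$, these values can only be reached by mixing buffered and unbuffered streams. At $\gamma=1/2$, for instance, buffering all streams and buffering none both leave an excess of order $N^{3/2}$.
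\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Age of Information measures how old the freshest update held by a monitor is \cite{kyg}. It depends both on the rate at which updates are generated and on what is done with packets that cannot be served at once \cite{costa}. When several sources share a server, the two choices interact. For sources without priorities, Yates and Kaul \cite{yk} compared three queuing disciplines and showed that the one with the smallest total age depends on the load and on the number of sources.

Priorities arise when some streams must be shielded from the others, as safety messages are in a vehicular network. Kaul and Yates \cite{ky} computed the average age of prioritized streams in a facility with no waiting room or with a single shared waiting place. Two streams with different disciplines were treated in \cite{najm}, and the peak age under non-preemptive priorities in \cite{xu}. Age distributions can be computed for bufferless servers with source-dependent preemption \cite{dogan}, and for per-source buffers under symmetric schedulers \cite{gamgam}. In these works, a few buffer architectures are fixed in advance and then evaluated. A separate line of research lets the scheduler observe the ages at the monitor \cite{sun,lex}, which we do not allow here.

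The work closest to ours is that of Maatouk, Assaad and Ephremides \cite{mae}. They gave each prioritized stream its own waiting room (a setting called $WQ$), found the average ages for a common arrival rate, and compared them with those of the bufferless setting of \cite{ky} (called $NQ$). They observed that a buffer helps its owner but delays the streams below it. From computations with $N=3,5,8$, they recommended buffering whenever the common rate can be controlled. Their observation suggests a finer question. Both the buffer and the rate belong to an individual stream. If both are chosen stream by stream, \emph{which streams should have a buffer?} To our knowledge, this question has not been studied. We address it in the model of \cite{mae}, that is, for Poisson arrivals, a common exponential service time, fixed preemptive priorities and the unweighted sum of the ages.

Our first result (Theorem~\ref{th:none}) is that, with unrestricted individual rates, the recommendation of \cite{mae} is reversed. For every $N$, the bufferless setting is optimal among all $2^N$ placements. It does, however, need a large total arrival rate. Our second result (Theorem~\ref{th:budget}) therefore limits the total rate to $N^\gamma$. The optimal total age is $N^2$ to first order, and we determine the order of the next term for every $\gamma\ge0$, with its exact constant for $1/2\le\gamma<1$. For all $0<\gamma<1$, this term is smaller by a power of $N$ than in either $WQ$ or $NQ$. The proof rests on a potential function that buffered streams almost conserve, and that unbuffered streams increase at a cost in arrival rate.

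Section II sets up the model. Section III contains the analysis and the two theorems. Section IV gives numerical illustrations, and Section V concludes.

\section{System Model}
Streams $1,\dots,N$ are listed by decreasing priority. Stream $k$ generates packets according to a Poisson process of rate $\lambda_k>0$, and we write $\Lambda_k=\lambda_1+\dots+\lambda_k$. Service is preemptive and exponential with rate $1$. Equivalently, a Poisson clock ticks at rate $1$, and each tick delivers the highest priority packet present, if there is one. All these Poisson processes are independent. A new packet replaces any packet of its own stream that is still in the system.

A \emph{placement} is a set $\B\subseteq\{1,\dots,N\}$ of \emph{buffered} streams. A packet of a buffered stream waits while higher priority packets are present. A packet of an unbuffered stream is discarded if it finds a higher priority packet on arrival or is preempted by one. Thus $WQ$ is $\B=\{1,\dots,N\}$ and $NQ$ is $\B=\emptyset$. A \emph{design} is a placement together with a choice of rates.

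The age of stream $k$ at time $t$ is $t$ minus the generation time of its last delivered packet. We denote its long-run time average by $\age_k$, and we put $\age=\sum_k\age_k$. For a budget $\Lambda\in(0,\infty]$, the optimal \emph{excess} is
\begin{equation}
\Ex(N,\Lambda)=\inf\{\age:\ \text{designs with }\Lambda_N\le\Lambda\}-N^2 .
\end{equation}
We write $\Ex^{WQ}$ and $\Ex^{NQ}$ for the same quantity when the placement is fixed to $WQ$ or $NQ$ and only the rates are optimized.

\section{Theoretical Analysis}
\subsection{Preliminaries on busy periods}
Streams $1,\dots,k$ are not affected by the others. They form a finite Markov chain, which we call \emph{subsystem $k$}. Subsystem $0$ is always empty. Let $p_k(t)$ be the probability that subsystem $k$ is empty at time $t$ when it starts empty, and let $\pi_k$ be its stationary probability of being empty. Empty periods are exponential with rate $\Lambda_k$, and they alternate with i.i.d.\ busy periods $Y_k$. Hence
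\begin{equation}\label{eq:phi}
\phi_k(s):=\Big(\int_0^\infty e^{-st}p_k(t)\,dt\Big)^{-1}=s+\Lambda_k\big(1-\E e^{-sY_k}\big).
\end{equation}
In particular, $\phi_k$ is increasing and concave, and $\phi_k(s)\ge s$. Since a busy period ends with a tick, we have
\begin{equation}\label{eq:P}
P_k:=1/\pi_k=\phi_k'(0)=1+\Lambda_k\E Y_k\ge1+\Lambda_k .
\end{equation}
Let $R_k$ be the time needed by the stationary subsystem $k$ to become empty, with $R_k=0$ if it is already empty. The residual life formula gives
\begin{equation}\label{eq:R}
\E e^{-sR_k}=\pi_k\phi_k(s)/s .
\end{equation}
We define
\[
c_k=\E R_k,\qquad v_k=\operatorname{Var}R_k,\qquad K_k=c_k+P_k,\qquad w_k=K_k/P_k\ge1 .
\]
Stream $k$ is in service with probability $\theta_k=\pi_{k-1}-\pi_k$, which is also its throughput. We further put
\[
x_k=\theta_k/\pi_{k-1},\qquad y_k=1-x_k,\qquad \tau_k=\ln(\pi_{k-1}/\pi_k),\qquad D_k=\age_k-1/\theta_k .
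\]

\emph{Convention.} When a single stream $k$ is discussed, the unindexed symbols $\phi,p,\pi,P,R,c,v,K,w$ refer to subsystem $k-1$, while $\lambda,\theta,x,y,\tau,D$ refer to stream $k$. We also write $\psi=\ln(1+\phi)$.

The next proposition is a renewal computation that serves only as a tool. For $\B=\emptyset$, the ages are those of \cite{ky}, and for $WQ$ with a common rate they are those of \cite{mae}. The recursion used for a buffered stream is a form of Palm's overflow recursion \cite{palm}.

\begin{proposition}\label{pr:rec}
If $k\notin\B$, then, with $a=1+\Lambda_{k-1}$ and $b=1+\Lambda_k$,
\begin{equation}\label{eq:unb}
e^{\tau}=\frac ba,\qquad c_k-c=\frac1a-\frac1b,\qquad v_k-v=\frac1{a^2}-\frac1{b^2},\qquad \age_k=\frac1\theta+c .
\end{equation}
If $k\in\B$, then
\begin{equation}\label{eq:buf}
\tau=\psi(\lambda),\qquad c_k-c=\psi'(0)-\psi'(\lambda),\qquad v_k-v=\psi''(\lambda)-\psi''(0),\qquad \age_k=\frac1\lambda+K .
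\end{equation}
In both cases, $c_k\ge c$, $K_k\ge K$ and $\age_k>K$, and $\age_k\to K$ as $\lambda_k\to\infty$.
\end{proposition}
\begin{IEEEproof}
Let $k\notin\B$. Stream $k$ is in service exactly when its last packet found subsystem $k-1$ empty, and no tick or arrival of streams $1,\dots,k$ has occurred since. Therefore $p-p_k$ has Laplace transform $\lambda/((s+b)\phi(s))$, which gives
\[
\phi_k(s)=\phi(s)\,\frac{s+b}{s+a}.
\]
Expanding the logarithm of \eqref{eq:R} at $s=0$ yields the first three identities of \eqref{eq:unb}.

A delivery of stream $k$ leaves subsystem $k$ empty. The deliveries thus form a renewal process with renewal density $p-p_k$, whose transform equals $\theta/s+\theta(c-1/b)+O(s)$ by \eqref{eq:R}. For a renewal process with rate $\theta$ and mean backward recurrence time $A$, this transform is $\theta/s+\theta A-1+o(1)$. Hence $A=1/\theta+c-1/b$. The system time of a delivered packet is exponential with rate $b$, and it is independent of the time until the next delivery. So $\age_k=A+1/b$.

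Now let $k\in\B$. Call a tick \emph{free} if it finds subsystem $k-1$ empty. Free ticks form a renewal process with renewal density $p$. Their spacing therefore has a density $f$ with transform $1/(1+\phi)$. By \eqref{eq:R}, its first two moments are $P$ and $2cP+2P^2$, so the mean time since the last free tick is $K$. The monitor holds the last packet that stream $k$ generated before that tick. Since the arrivals of stream $k$ are independent of the free ticks, $\age_k=K+1/\lambda$.

Start from the empty state. Subsystem $k$ is empty at time $t$ exactly when subsystem $k-1$ is empty and stream $k$ has had no arrival since the last free tick, or since time $0$ if there was none. As the clock has rate $1$, $f(t)$ is also the probability that subsystem $k-1$ is empty at time $t$ and that no free tick has occurred. Conditioning on the last free tick gives
\[
\frac1{\phi_k(s)}=\Big(1+\frac1{\phi(s)}\Big)\frac1{1+\phi(s+\lambda)} .
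\]
That is, $\ln\phi_k(s)=\ln\phi(s)+\psi(s+\lambda)-\psi(s)$, and \eqref{eq:R} gives the rest of \eqref{eq:buf}.

The final assertions follow from the concavity of $\psi$ and, for $k\notin\B$, from $\theta=\pi\lambda/b$.
\end{IEEEproof}

Whether or not it is buffered, stream $k$ can be given any throughput in $(0,\pi_{k-1})$ by a suitable choice of $\lambda_k$. For $k\in\B$, we have $\phi(\lambda)=x/y$ and $1/\theta=P+P/\phi(\lambda)$, so that
\begin{equation}\label{eq:g}
D=c-g,\qquad\text{where}\quad g=\frac{P}{\phi(\lambda)}-\frac1\lambda .
\end{equation}
An unbuffered stream has $D=c$. Thus $g$ is what stream $k$ gains from its buffer at a fixed throughput. We now relate this gain to the increase of $c_k$, which is passed on to all lower priority streams.

\begin{proposition}\label{pr:gain}
Every stream has $D_k\ge0$. If $k\in\B$, then
\begin{equation}\label{eq:gain}
xg\le y(P-1)\qquad\text{and}\qquad c_k-c\ge x(P+g)=x(K-D).
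\end{equation}
If, in addition, $\theta K\le1/2$, then $\lambda\le2\theta$.
\end{proposition}
\begin{IEEEproof}
We first show that $p(t)\ge\pi$. Drive two copies $X$ and $X'$ of subsystem $k-1$ by the same arrivals and ticks, with $X$ initially empty and $X'$ stationary. Let $\operatorname{top}(X)$ be the smallest index present in $X$, or $\infty$ if $X$ is empty. We claim that, at all times, $\operatorname{top}(X')\le\operatorname{top}(X)$ and every buffered stream present in $X$ is present in $X'$.

An arrival of stream $j$ replaces each top by its minimum with $j$. It removes no buffered stream, and it enters both copies if $j\in\B$. So arrivals preserve the claim. A stream $j$ that remains in $X$ after a tick is buffered, and it satisfied $j>\operatorname{top}(X)\ge\operatorname{top}(X')$ before the tick. It therefore remains in $X'$, so ticks also preserve the claim. Hence $X$ is empty whenever $X'$ is, and $p(t)\ge\pi$.

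It follows that $P/\phi(s)-1/s=\int_0^\infty e^{-st}(Pp(t)-1)\,dt$ is nonincreasing in $s$. Its limit at $0$ is $c$ by \eqref{eq:R}. So $g\le c$, and $D\ge0$ for both kinds of stream.

The first inequality of \eqref{eq:gain} follows from $\lambda\le\phi(\lambda)=x/y$. For the second, concavity gives
\[
c_k-c=P-y\phi'(\lambda)\ge P-\frac{y\phi(\lambda)}\lambda=x\Big(\frac1\theta-\frac1\lambda\Big)=x(P+g).
\]
Finally, $D\ge0$ reads $1/\lambda\ge1/\theta-K$, which gives the last assertion.
\end{IEEEproof}

\subsection{Optimal placement with unrestricted rates}
On the open simplex $\{\vartheta\in(0,\infty)^N:\sum_k\vartheta_k=1\}$, define
\[
J(\vartheta)=\sum_{k=1}^N\sum_{j<k}\vartheta_j=\sum_{k=1}^N(N-k)\vartheta_k,\qquad F(\vartheta)=\sum_{k=1}^N\frac1{\vartheta_k}+J(\vartheta),\qquad V_N=\min F .
\]

\begin{theorem}\label{th:none}
Let $N\ge1$ and fix a placement $\B$. The infimum of $\age$ over all positive rates equals $V_N$ if $\B\subseteq\{1,N\}$, and it is strictly larger than $V_N$ otherwise. Moreover,
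\begin{equation}\label{eq:V}
N^2+\frac{N-1}2-\frac1{16}\le V_N\le N^2+\frac{N-1}2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: the value of $V_N$.} On the simplex, put
\[
H=\sum_k\frac1{\vartheta_k}-N^2=\sum_k\frac{(N\vartheta_k-1)^2}{\vartheta_k}.
\]
Since $J-\frac{N-1}2=\sum_k(\frac{N+1}2-k)(\vartheta_k-\frac1N)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big(J-\frac{N-1}2\Big)^2\le\frac H{N^2}\sum_k\Big(\frac{N+1}2-k\Big)^2\vartheta_k .
\end{equation}
The right side is at most $H/4$, and $H-\sqrt H/2\ge-1/16$. This proves the lower bound in \eqref{eq:V}. The uniform vector gives the upper bound.

\emph{Step 2: placements inside $\{1,N\}$.} Associate with each design the point $\vartheta=(\theta_1,\dots,\theta_{N-1},\pi_{N-1})$ of the simplex. For any placement, every point arises from some rates. Suppose that $\B\subseteq\{1,N\}$. A buffer at stream $1$ is never used, so \eqref{eq:unb} gives $c_k=1-1/(1+\Lambda_k)=1-\pi_k$ for $k<N$. By Proposition~\ref{pr:rec}, $\age>F(\vartheta)$, and $\age\to F(\vartheta)$ as $\lambda_N\to\infty$. The infimum is therefore $V_N$.

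\emph{Step 3: charging each gain to the streams below.} From now on, $\B$ contains some $k$ with $1<k<N$, so $N\ge3$. Put
\[
\eta_k=c_k-(1-\pi_k),\qquad \beta=1/\max_k\vartheta_k,\qquad \rho=\beta\min_k\vartheta_k .
\]
If $k\notin\B$, then $c_k-c=x/(1+\Lambda_{k-1})\ge x\pi=\theta$ by \eqref{eq:P}, so $\eta_k\ge\eta_{k-1}$. If $k\in\B$, then $\eta_k-\eta_{k-1}\ge x(P-\pi+g)$ by \eqref{eq:gain}, and $g\ge0$ because $\phi(\lambda)\le P\lambda$. As $\eta_0=0$, all the $\eta_k$ are nonnegative. For $k<N$, define
\begin{align*}
\Xi_k&=D_k-(1-\pi_{k-1})+\beta(\pi_k\eta_k-\pi_{k-1}\eta_{k-1})\\
&=D-(1-\pi)-\beta\theta\eta_{k-1}+\beta\pi_k(\eta_k-\eta_{k-1}).
\end{align*}
If $k\notin\B$, then $\Xi_k\ge(1-\beta\theta)\eta_{k-1}\ge0$. If $k\in\B$, we use $\pi_kx=\theta y$, then $\eta_{k-1}-g=D-(1-\pi)\ge-(1-\pi)$ and $xg\le y(P-1)$, to get
\begin{align*}
\Xi_k&\ge\eta_{k-1}-g-\beta\theta\eta_{k-1}+\beta\theta y(P-\pi+g)\\
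&=(1-\beta\theta)(\eta_{k-1}-g)+\beta\theta\big(y(P-\pi)-xg\big)\\
&\ge(1-\pi)\big(\beta\theta(1+y)-1\big).
\end{align*}
Both $\theta$ and $\pi_k$ are at least $\min_j\vartheta_j$. Hence $\beta\theta(1+y)=\beta\big(\theta+\theta\pi_k/(\theta+\pi_k)\big)\ge3\rho/2$.

For the last stream, $\beta\pi_{N-1}\le1$ gives
\[
\age_N>K_{N-1}\ge1/\vartheta_N+(1-\pi_{N-1})+\beta\pi_{N-1}\eta_{N-1}.
\]
When we sum over all streams, the terms $\beta\pi_k\eta_k$ telescope, and we obtain
\begin{equation}\label{eq:G}
\age>F(\vartheta)+\sum_{k<N}\Xi_k\ge G(\vartheta):=F(\vartheta)+\Big(\frac{3\rho}2-1\Big)\sum_{k\in\B,\,1<k<N}\ \sum_{j<k}\vartheta_j .
\end{equation}

\emph{Step 4: $G>V_N$ on the simplex.} The double sum in \eqref{eq:G} lies in $(0,J]$. If $\rho>2/3$, then $G>F\ge V_N$. Suppose that $\rho\le2/3$, so that $G\ge N^2+H+\frac{3\rho}2J$. Since $\max_k\vartheta_k\le1/(N\rho)$, the right side of \eqref{eq:CS} is at most $H/(12\rho)$. Therefore
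\[
\frac{3\rho}2\Big|J-\frac{N-1}2\Big|\le\sqrt{\frac H8}\le\frac H4+\frac18 .
\]
Let $\ell=\ln\rho$. Apply Cauchy--Schwarz to $(\sum_k\vartheta_k)(\sum_k1/\vartheta_k)$ after exchanging the largest and the smallest coordinates in the second sum. This gives
\[
N^2+H\ge\big(N-2+\rho^{1/2}+\rho^{-1/2}\big)^2\ge(N+\ell^2/4)^2,
\]
so $H\ge N\ell^2/2$. Using also $1/8\le N/24$, we find
\[
G-N^2-\frac{N-1}2\ge\frac{3H}4-\frac18-\Big(1-\frac{3\rho}2\Big)\frac N2\ge\frac N2\Big(\frac34\ell^2+\frac32e^\ell-\frac{13}{12}\Big).
\]
The tangent bound $e^\ell\ge e^{-1/2}(\ell+3/2)$ shows that
\[
\frac34\ell^2+\frac32e^\ell\ge\frac9{4\sqrt e}-\frac3{4e}>1.088>\frac{13}{12}.
\]
By \eqref{eq:V}, $G>V_N$ in this case too. Finally, $G$ is continuous and tends to infinity at the boundary of the simplex. Its minimum is thus attained, and it exceeds $V_N$.
\end{IEEEproof}

\subsection{Optimal placement under a rate budget}
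In $NQ$, the server is idle with probability $1/(1+\Lambda_N)$, so a small budget wastes capacity. Buffered streams can use that capacity at low arrival rates, but they make $c_k$ grow quickly. We measure this conflict with the potential
\[
S_k=\ln\big(P_k^2/K_k\big),\qquad S_0=0 .
\]
A large value of $S_k$ means that subsystem $k$ is rarely empty and nevertheless empties quickly.

\begin{proposition}\label{pr:pot}
If $k\in\B$, then
\begin{equation}\label{eq:Sb}
0\le S_k-S_{k-1}\le\min\{2\tau,\ 16\tau\theta K\}\qquad\text{and}\qquad D\le2\lambda K^2 .
\end{equation}
If $k\notin\B$, then
\begin{equation}\label{eq:Su}
(2-1/w)\tau-\tau^2-(c_k-c)\le S_k-S_{k-1}\le(2-1/w)\tau ,
\end{equation}
where the left inequality is asserted for $\tau\le1$.
\end{proposition}
\begin{IEEEproof}
Throughout, $S_k-S_{k-1}=2\tau-\ln(K_k/K)$. For $k\notin\B$, we have
\[
K_k/K=1+(e^\tau-1)/w+(c_k-c)/K .
\]
By concavity of the logarithm, $\ln(K_k/K)\ge\tau/w$. For $\tau\le1$, we have $e^\tau-1\le\tau+\tau^2$, and so $\ln(K_k/K)\le\tau/w+\tau^2+c_k-c$. This proves \eqref{eq:Su}.

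Let $k\in\B$. By \eqref{eq:phi}, $\phi$ is a Bernstein function, meaning that it is nonnegative and has a completely monotone derivative. Compositions of Bernstein functions are Bernstein, and completely monotone functions are log-convex \cite{ssv}. Hence $\psi'$ and $-\psi''$ are completely monotone, and the functions $-\psi''/\psi'$, $-\psi'''/\psi''$ and $\psi'''$ are nonincreasing. By \eqref{eq:R},
\[
\psi'(0)=P,\qquad-\psi''(0)=P(2c+P),\qquad\psi'''(0)=P(3v+3c^2+6cP+2P^2)\le3P(v+K^2).
\]
Integrating over $[0,\lambda]$ and using \eqref{eq:buf}, we get
\begin{equation}\label{eq:ratio}
c_k-c\le(2c+P)\tau,\qquad v_k-v\le\frac{3(v+K^2)}{2c+P}\,(c_k-c).
\end{equation}
The first bound gives $K_k\le(1+2\tau)c+(\tau+e^\tau)P\le e^{2\tau}K$. Together with $K_k\ge K$, this shows that $0\le S_k-S_{k-1}\le2\tau$.

Next, we prove by induction that every design satisfies
\begin{equation}\label{eq:var}
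v_k\le3K_k^2\qquad(0\le k\le N).
\end{equation}
This is clear for $k=0$. For the induction step, it suffices to show that $v_k-v\le6K(K_k-K)$. If $k\notin\B$, this follows from $v_k-v\le2(c_k-c)$ and $K\ge1$. If $k\in\B$, then \eqref{eq:ratio} gives $P_k-P\ge P\tau\ge P(c_k-c)/(2c+P)$, and therefore
\[
6K(K_k-K)\ge\frac{12K^2}{2c+P}\,(c_k-c)\ge v_k-v .
\]

Return to $k\in\B$ and put $r=\E e^{-\lambda R}$. By \eqref{eq:R} and \eqref{eq:g},
\[
g=\frac{1/r-1}{\lambda}\ge\frac{1-r}\lambda\ge c-\frac\lambda2(v+c^2).
\]
By \eqref{eq:var}, this gives $D\le2\lambda K^2$.

It remains to prove the bound $16\tau\theta K$. If $\theta K>1/2$, it follows from the bound $2\tau$. Otherwise, $\lambda\le2\theta$ by Proposition~\ref{pr:gain}. Moreover, $x=\theta P\le1/2$, so $\tau\le2x\le2\theta K$. Taylor's formula and \eqref{eq:var} give
\[
c_k-c\ge-\lambda\psi''(0)-\tfrac12\lambda^2\psi'''(0)\ge\lambda P(2c+P-6\lambda K^2).
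\]
Since $\tau\le\lambda P$ and $c_k\ge c$, it follows that $c_k-c\ge\tau(2c+P-6\lambda K^2)$. Adding $P_k-P\ge P\tau$ yields $K_k/K\ge1+z$, where $z=2\tau\max\{0,1-3\lambda K\}$. As $\ln(1+z)\ge z-z^2/2$, we conclude that $S_k-S_{k-1}\le6\tau\lambda K+2\tau^2\le16\tau\theta K$.
\end{IEEEproof}

Let $U_k=\sum_{j\le k,\,j\notin\B}\tau_j$. The budget enters through the following consequence of \eqref{eq:unb}:
\begin{equation}\label{eq:U}
U_N\le\ln(1+\Lambda_N).
\end{equation}
We can now prove a converse that holds for all designs.

\begin{proposition}\label{pr:low}
Let $0<\varepsilon\le1$ and $C_\varepsilon=145+\ln(512/\varepsilon^4)$. If a design satisfies $\age\le N^2+NZ$ with $Z\ge1$, then, for every $q\in[0,1]$,
\begin{equation}\label{eq:low}
\ln\frac N{Z^2}\le(2-2q+q^2)\,U_N+(1+\varepsilon)^2q^2Z+C_\varepsilon .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Put
\[
\xi_k=\age_k-2N+N^2\theta_k=D_k+(N\theta_k-1)^2/\theta_k\ge0 .
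\]
Since $\sum_k\theta_k=1-\pi_N$, we have
\begin{equation}\label{eq:xi}
N^2\pi_N+\sum_k\xi_k=\age-N^2\le NZ .
\end{equation}
In particular, $\sum_kD_k\le NZ$ and $\pi_N\le Z/N$.

Let $\delta=8Z/(\varepsilon^2N)$. If $\delta>1$, the left side of \eqref{eq:low} is below $C_\varepsilon$, so we may assume that $\delta\le1$. Call stream $k$ \emph{heavy} if $\theta_k>(1+\varepsilon)/N$, and \emph{light} otherwise. A heavy stream has $\xi_k\ge\varepsilon^2N^2\theta_k/4$. By \eqref{eq:xi}, the throughputs of the heavy streams sum to at most $\delta/2$. A light stream also has $\theta_k\le2/N\le\delta/2$. Let $n$ be the last index with $\pi_n\ge\delta$. Then $n<N$ and $\pi_n\le2\delta$.

We claim that $K_n\le2N$. Otherwise, every $k>n$ would have $\age_k>K_n>2N$, and so $\xi_k\ge N^2\theta_k$. Then \eqref{eq:xi} would give $\pi_n\le Z/N<\delta$, a contradiction. Consequently,
\begin{equation}\label{eq:Sn}
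S_n\ge\ln\frac1{8\delta^2N}=\ln\frac N{Z^2}-\ln\frac{512}{\varepsilon^4}.
\end{equation}

We now bound the increments of $S$ for $k\le n$. For these streams, $x_k\le\tau_k\le\theta_k/\pi_k\le\theta_k/\delta\le1/2$, and hence $\tau_k\le2x_k$. For the light ones, we also have $\theta_k/\delta\le\varepsilon^2/(4Z)$.
\begin{itemize}
\item Each heavy stream contributes at most $2\tau_k\le2\theta_k/\delta$. The total is at most $1$.
\item By \eqref{eq:Sb} and \eqref{eq:gain}, a light buffered stream contributes at most
\[
\frac{64}N\,x_kK_{k-1}\le\frac{64}N\big(c_k-c_{k-1}+x_kD_k\big).
\]
Since $c_n\le2N$ and $x_k\le1/(4Z)$, the total is at most $64(2+1/4)=144$.
\item For a light unbuffered stream, we combine \eqref{eq:Su} with $1/w\ge2q-q^2w$. Its contribution is at most $(2-2q+q^2)\tau+q^2(w-1)\tau$. Here $w-1=c\pi=D\pi$, so
\[
(w-1)\tau\le D\theta\,\frac{\pi}{\pi_k}=D\theta\Big(1+\frac\theta{\pi_k}\Big)\le\frac{(1+\varepsilon)^2}N\,D .
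\]
The total is at most $(2-2q+q^2)U_N+(1+\varepsilon)^2q^2Z$.
\end{itemize}
Adding the three totals and comparing with \eqref{eq:Sn} proves \eqref{eq:low}.
\end{IEEEproof}

The matching design gives all streams the same throughput and assigns the buffers in priority order. As long as the budget lasts, it withholds a buffer exactly when $w_{k-1}$ has reached a threshold $W$. The rule is applied once, offline, using the recursions of Proposition~\ref{pr:rec}.

\begin{proposition}\label{pr:up}
Let $5<\Lambda<\infty$ and $u=\ln((1+\Lambda)/6)$. Suppose that a real $W\ge1$ and an integer $M$ satisfy
\begin{equation}\label{eq:cond}
6W\le M\le N,\qquad(2-1/W)\,u\ge\ln(N/M^2)+4 .
\end{equation}
Then
\begin{equation}\label{eq:up}
\Ex(N,\Lambda)\le4NM+(N+M)\Big(W-1+\frac WM\Big)(u+1).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Put $T=N+M$ and $W'=W(1+1/M)$. For $k=1,\dots,N$ in turn, leave stream $k$ unbuffered if $w_{k-1}\ge W$ and $U_{k-1}<u$, and buffer it otherwise. Then choose $\lambda_k$ so that $\theta_k=1/T$. With this choice,
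\[
P_k=\frac T{T-k}\le\frac TM,\qquad e^{\tau_k}=1+\frac1{T-k}\le1+\frac1M,\qquad\sum_k\tau_k^2\le1,\qquad U_N\le u+\ln2 .
\]

We first show by induction that
\begin{equation}\label{eq:ind}
c_k\le(W'-1)P_k+1-\frac1{1+\Lambda_k}\qquad\text{whenever }U_k<u .
\end{equation}
This holds for $k=0$. If $k\notin\B$, the induction step follows from \eqref{eq:unb}. If $k\in\B$ and $U_k<u$, the rule implies that $w_{k-1}<W$. Then $S_k\ge S_{k-1}$ gives $w_k\le e^{\tau_k}w_{k-1}\le W'$, that is, $c_k\le(W'-1)P_k$.

Next, $w_k\le M/2$ for every $k$. If $U_k<u$, then \eqref{eq:ind} gives $w_k\le W'+1\le3W\le M/2$. Suppose that $U_k\ge u$. By \eqref{eq:unb}, the increments $c_j-c_{j-1}$ of the unbuffered streams sum to at most $1$. Proposition~\ref{pr:pot} and \eqref{eq:cond} then give
\[
S_k\ge(2-1/W)u-2\ge\ln(N/M^2)+2 .
\]
Since $P_k\le2N/M$, we get $w_k=P_ke^{-S_k}\le2e^{-2}M\le M/2$.

It follows that $\theta_kK_{k-1}\le MP_{k-1}/(2T)\le1/2$. By Proposition~\ref{pr:gain}, every buffered stream has $\lambda_k\le2/T$. An unbuffered stream multiplies $1+\Lambda_{k-1}$ by $e^{\tau_k}$, and a buffered one adds $\lambda_k$ to it. Hence the design respects the budget:
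\[
1+\Lambda_N\le e^{U_N}\Big(1+\sum_{k\in\B}\lambda_k\Big)\le6e^u=1+\Lambda .
\]

Finally, we add up the ages. For $k\in\B$, \eqref{eq:Sb} gives $D_k\le M^2T/(T-k+1)^2$, and these terms sum to at most $MT$. For $k\notin\B$, \eqref{eq:ind} and $P_{k-1}=Tx_k\le T\tau_k$ give $D_k=c_{k-1}\le(W'-1)T\tau_k+1$. Since $\sum_k1/\theta_k=N^2+NM$, we obtain
\[
\age-N^2\le NM+MT+N+T(W'-1)(u+1),
\]
which implies \eqref{eq:up}.
\end{IEEEproof}

\begin{theorem}\label{th:budget}
Fix $\gamma\ge0$. As $N\to\infty$,
\begin{equation}\label{eq:main}
\Ex(N,N^\gamma)=
\begin{cases}
\Theta\big(N^{3/2-\gamma}\big),&0\le\gamma<1/2,\\[1mm]
(1+o(1))\,\dfrac{N\ln^2N}{16\ln\ln N},&\gamma=1/2,\\[3mm]
(1+o(1))\,\dfrac{\gamma(1-\gamma)}{2\gamma-1}\,N\ln N,&1/2<\gamma<1,\\[3mm]
\Theta(N),&\gamma\ge1 .
\end{cases}
\end{equation}
In comparison, uniformly over $1\le\Lambda\le\infty$,
\begin{equation}\label{eq:pure}
\Ex^{WQ}(N,\Lambda)=\Theta\big(N^{3/2}\big),\qquad\frac{N^2}\Lambda\le\Ex^{NQ}(N,\Lambda)\le\frac{N^2}\Lambda+\frac{N-1}2 .
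\end{equation}
\end{theorem}
\begin{IEEEproof}
We start with \eqref{eq:pure}. In $NQ$, we have
\begin{equation}\label{eq:NQ}
\age=\sum_k\Big(\frac1{\theta_k}+(N-k)\theta_k\Big),\qquad\sum_k\theta_k=\frac{\Lambda_N}{1+\Lambda_N}.
\end{equation}
The lower bound follows from Cauchy--Schwarz, and the upper bound from equal throughputs.

In $WQ$, we have $U_N=0$. Proposition~\ref{pr:low} with $q=0$ then gives $\Ex^{WQ}=\Omega(N^{3/2})$ for any budget. For the upper bound, take $M=\lceil\sqrt N\rceil$, $T=N+M$ and $\lambda_k=1/T$, so that $\Lambda_N<1$. A throughput cannot exceed the arrival rate, so $P_k\le T/(T-k)$. Also, $S_k\ge0$ gives $K_k\le P_k^2$. By \eqref{eq:buf}, $\age\le NT+T^2/M=N^2+O(N^{3/2})$.

We turn to \eqref{eq:main}. The case $\gamma\ge1$ follows from Theorem~\ref{th:none} and \eqref{eq:pure}. For $\gamma<1$, write $L=\ln N$ and $Z=\Ex(N,N^\gamma)/N+1$. Some design within the budget satisfies the hypothesis of Proposition~\ref{pr:low} with this $Z$, and it has $U_N\le\gamma L+\ln2$ by \eqref{eq:U}. For $\gamma>0$, the parameter of Proposition~\ref{pr:up} is $u=\gamma L-\ln6+o(1)$. In what follows, $N$ is large.

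\emph{Case $0\le\gamma<1/2$.} Taking $q=0$ in \eqref{eq:low} gives $Z=\Omega(N^{1/2-\gamma})$. For $\gamma=0$, the matching upper bound is in \eqref{eq:pure}. For $\gamma>0$, the choice $W=L$, $M=\lceil100N^{1/2-\gamma}\rceil$ satisfies \eqref{eq:cond}. Then \eqref{eq:up} gives $Z=O(N^{1/2-\gamma}+L^2)=O(N^{1/2-\gamma})$.

\emph{Case $\gamma=1/2$.} Fix $0<\varepsilon\le1$, and take $M=\lceil L^2/\ln^2L\rceil$ and $W=L/((8-\varepsilon)\ln L)$. Then
\[
(2-1/W)u=L-(4-\varepsilon/2)\ln L+O(1),\qquad\ln(N/M^2)=L-(4-o(1))\ln L .
\]
So \eqref{eq:cond} holds, and \eqref{eq:up} gives $Z\le(1+o(1))L^2/((16-2\varepsilon)\ln L)$. In particular, $\ln(N/Z^2)\ge L-4\ln L$. With $q=8\ln L/L$, inequality \eqref{eq:low} yields $(1+\varepsilon)^2q^2Z\ge4\ln L-O(1)$, that is,
\[
Z\ge\frac{1-o(1)}{(1+\varepsilon)^2}\cdot\frac{L^2}{16\ln L}.
\]
We conclude by letting $\varepsilon\to0$.

\emph{Case $1/2<\gamma<1$.} Any fixed $W>\gamma/(2\gamma-1)$ satisfies $(2-1/W)\gamma>1$. So \eqref{eq:cond} holds with $M=\lceil\sqrt L\rceil$, and $Z\le(1+o(1))(W-1)\gamma L$. Letting $W$ decrease to $\gamma/(2\gamma-1)$ gives the upper bound.

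For the lower bound, we now know that $\ln(N/Z^2)=(1-o(1))L$. Take $q=(2\gamma-1)/\gamma$, for which
\[
1-(2-2q+q^2)\gamma=\frac{(1-\gamma)(2\gamma-1)}\gamma=q^2\,\frac{\gamma(1-\gamma)}{2\gamma-1}.
\]
Then \eqref{eq:low} gives $(1+\varepsilon)^2Z\ge\big(\frac{\gamma(1-\gamma)}{2\gamma-1}-o(1)\big)L$, and we again let $\varepsilon\to0$.
\end{IEEEproof}

\section{Numerical Results}
We first illustrate Theorem~\ref{th:none} with $N=3$. We give each stream throughput $1/3$, so that $\lambda_1=1/2$ and $\lambda_3\to\infty$. Without buffers, $\lambda_2=3/2$, and the ages are $3$, $3.33$ and $3.67$, for a total of $10$. With a buffer at stream $2$, the same throughput is obtained with $\lambda_2=(\sqrt{17}-1)/4\approx0.78$. The ages become $3$, $3.11$ and $4.25$, for a total of about $10.37$. The buffer saves its owner $0.22$ and costs the next stream $0.59$. It also nearly halves the rate that stream $2$ needs, which is why buffers become useful under a budget.

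Table~\ref{tab} compares the common-rate optima reported in \cite{mae} with the equal-throughput bufferless design, evaluated from \eqref{eq:NQ}. By Theorem~\ref{th:none}, the last column is within $1/16$ of the infimum over all designs.

\begin{table}[!ht]
\centering
\caption{Total average age with a common rate and with individual rates}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Best common rate \cite{mae}}&\multicolumn{2}{c|}{$NQ$, equal throughputs}\\
\cline{2-5}
$N$&$WQ$&$NQ$&$\Lambda_N=10$&$\Lambda_N\to\infty$\\
\hline
$3$&$12.18$&$19.71$&$10.81$&$10$\\
$5$&$33$&$55$&$29.32$&$27$\\
$8$&$81.7$&$140$&$73.58$&$67.5$\\
\hline
\end{tabular}
\end{table}

The poor performance of $NQ$ in \cite{mae} therefore disappears once the rates may differ and may be large. The budget matters, however. The three $WQ$ optima of \cite{mae} use total rates of only $1.86$, $1.5$ and $1.28$. With these budgets, \eqref{eq:pure} shows that no bufferless design has total age below $13.8$, $41.6$ and $114$, respectively.

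\section{Conclusion}
We have optimized the arrival rates and the buffer placement of $N$ Poisson streams with fixed preemptive priorities and a common exponential service time. With unrestricted rates, discarding every preempted packet is optimal for the total average age, for every $N$. With a total rate of $N^\gamma$, $0<\gamma<1$, a threshold rule that mixes buffered and unbuffered streams attains the optimal order of the excess over $N^2$, and the optimal constant when $\gamma\ge1/2$. The constant for $\gamma<1/2$ remains open, as do the optimal placements for weighted ages and for other service time distributions.

\end{document}
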